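# The Worst-Case Cost of Capping the Pilot Power in Planar WCDMA Networks

Claude

*Autonomous unpublished manuscript*

**Abstract –** In a case study by Värbrand and Yuan, limiting every cell to $P^U$, the smallest uniform pilot power that gives full coverage, raises the minimum total pilot power by less than 1%. We determine how much such a cap can cost in planar networks with path-loss exponent $\beta>2$. The cap is $cP^U$ and lies within the total power of every cell, and the noise may vary between bins. We find the worst-case ratio between the capped and uncapped optima, up to factors depending only on $\beta$ and the orthogonality factor. For $1\le c\le2$, a small CIR threshold $\gamma_0$, and a bounded dynamic range of received power, the ratio has order $\min\{1/\gamma_0,(c-1)^{-1/2}\}$ if the cells have equal total powers, and $\min\{1/\gamma_0,(c-1)^{-2/3}\}$ in general. If the dynamic range is unrestricted, the ratio reaches order $1/\gamma_0$ for every fixed $c$, even with identical cells, no noise, and full coverage of a disc.

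## I. Introduction

A planner who sets the pilot powers of a WCDMA network wants both their sum and their maximum to be small. The sum measures the power withheld from user traffic in the whole network. The maximum measures the loss in the worst affected cell. This paper asks how well one setting can serve both goals.

Värbrand and Yuan [1] minimize the sum by integer programming, and show that the smallest possible maximum is the uniform power $P^U$. In their network the two goals hardly conflict. Lowering the pilot limit from 2 W to $P^U\approx1.09$ W moves the optimal sum from 27.87 W to 28.08 W, whereas uniform pilots use 65.24 W. One may hope to turn this observation into a guarantee, at least for distance-based propagation and a looser cap such as $2P^U$.

Later work, for example [2] and [3], develops formulations and solution methods for pilot and power planning. The authors of [4] study minimum-cost coverage by discs, which corresponds to giving all bins the same received power and all cells the same total power. In that case a cap of $cP^U$, $1<c\le2$, costs at most a factor $O((c-1)^{-1/2})$. This follows from known bounds on approximate nearest-neighbor representatives [5], which go back to Dudley [6], and we do not claim it as new. The authors of [7] extend such approximations to weighted distances. Exponentially spaced nodes, which we also use, appear in [8] in lower bounds for scheduling. We know of no earlier worst-case analysis of the cap under interference.

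We give upper bounds and examples that match them in all parameters, for a fixed path-loss exponent and orthogonality factor. The bound for discs fails in two ways. First, no fixed multiple of $P^U$ is a safe cap. There are networks that can be covered with a *total* pilot power of $O(P^U)$, but need $\Omega(P^U)$ *per cell* on average under the cap. Second, unequal total powers change the exponent $1/2$ to $2/3$.

Sections II and III give the model and the problem. Section IV states the bounds, Section V gives a numerical example, and Section VI concludes. The proofs are in the appendices.

## II. System Model

We use the full-load model of [1], with $m$ cells and $n$ bins. Cell $i$ has total power $P_i^{Tot}$ and pilot power $x_i$, and bin $j$ has noise $\nu_j\ge0$. Cell $i$ covers bin $j$ if the carrier-to-interference ratio (CIR) satisfies

$$\frac{g_{ij}x_i}{\alpha(P_i^{Tot}-x_i)g_{ij}+\sum_{k\ne i}P_k^{Tot}g_{kj}+\nu_j}\ge\gamma_0. \tag{1}$$

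Here $\alpha\in(0,1)$ is the orthogonality factor and $0<\gamma_0\le1$. Base stations and bins are points in the plane. The gains are $g_{ij}=d_{ij}^{-\beta}$, where $d_{ij}>0$ is the Euclidean distance and $\beta>2$.

Put

$$\kappa=\frac{\gamma_0}{1+\alpha\gamma_0},\qquad w_i=\kappa P_i^{Tot},\qquad T_j=\sum_k w_kd_{kj}^{-\beta}+\kappa\nu_j. \tag{2}$$

We call $w_i$ the *weight* of cell $i$. Up to the factor $\kappa$, $T_j$ is the total power received in bin $j$, including noise. Condition (1) is equivalent to $x_i\ge P_{ij}$, where

$$P_{ij}=T_jd_{ij}^{\beta}-(1-\alpha)w_i. \tag{3}$$

Since $T_jd_{ij}^\beta\ge w_i$, we have

$$\alpha w_i\le\alpha T_jd_{ij}^\beta\le P_{ij}\le T_jd_{ij}^\beta. \tag{4}$$

Unless stated otherwise, constants depend only on $\alpha$ and $\beta$. This includes those implied by $O$, $\Omega$ and $\Theta$.

## III. The Price of a Cap

### A. Problem definition

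The minimum uniform pilot power is $P^U=\max_j\min_iP_{ij}$. Let $1\le c\le1/\gamma_0$. We consider networks in which $cP^U$ is an admissible pilot limit, that is, $cP^U\le P_i^{Tot}$ for all $i$. We compare two optima.

- $P^*$ is the minimum of $\sum_ix_i$ subject to covering every bin and $0\le x_i\le P_i^{Tot}$.
- $P_c^*$ is the same minimum with $0\le x_i\le cP^U$.

The *price* of the cap is $P_c^*/P^*\ge1$. The second setting of the case study in [1] has $c=1$.

### B. Dynamic range

For $\Lambda\ge1$, a network has *dynamic range at most* $\Lambda$ if $\max_jT_j\le2^\Lambda\min_jT_j$. The received power then varies by at most about $3\Lambda$ dB over the bins. Write

$$\varepsilon=1-1/c,\qquad \lambda=\Lambda\,c^{2/\beta-1},$$

and define

$$F_{\rm eq}=1+\min\left\{\frac1{c\gamma_0},\ \frac{\lambda}{\sqrt\varepsilon}\right\},\qquad
F=1+\min\left\{\frac1{c\gamma_0},\ \frac{\lambda}{\sqrt\varepsilon}+\Big(\frac\lambda\varepsilon\Big)^{2/3}\right\}. \tag{5}$$

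For $c=1$, both minima are taken to be $1/\gamma_0$.

## IV. Tight Bounds

### A. An upper bound

A cell that exceeds the cap can be replaced by several cells that respect it. Interference limits how many such cells can be relevant, and planar geometry limits how many of them are needed. These two limits give the two terms of each minimum in (5).

**Proposition 1** Every network of dynamic range at most $\Lambda$ has price $O(F)$. If all cells have the same total power, the price is $O(F_{\rm eq})$. Both bounds also hold with $\Lambda$ replaced by $1+\log_2D$, where $D$ is the ratio of the largest to the smallest distance between bins.

**Proof** See Appendix I.

### B. Matching examples

**Proposition 2** For all $\gamma_0\le1$, $1\le c\le1/\gamma_0$ and $\Lambda\ge1$, there is a network of dynamic range at most $\Lambda$ with price $\Omega(F)$. There is also one with equal total powers and price $\Omega(F_{\rm eq})$.

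**Proof** See Appendix II.

The worst-case prices are therefore $\Theta(F)$ and $\Theta(F_{\rm eq})$.

The exponent $2/3$ comes from the last term of (3). For a given $T_j$, a cell with more total power reaches slightly farther with the same pilot, because its own traffic is partly orthogonal to that pilot. Take $P^U=1$ and bounded $\Lambda$. The proofs show that weights varying over a range $\eta\ge\varepsilon$ leave room for order $\sqrt\eta/\varepsilon$ indispensable cells, while interference allows only order $1/\eta$ cells of weight about $\eta$. The two counts balance at $\eta=\varepsilon^{2/3}$.

### C. Full coverage of a disc

The examples for Proposition 2 use selected bins and bin-dependent noise. Neither is needed for a large price. Call a network *plain* if its cells have equal total powers, there is no noise, and its bins are all the points of a square grid in a disc containing the base stations.

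**Proposition 3** Fix $c\ge1$, and let constants depend also on $c$. There is a constant $C$ such that, for every integer $L\ge C$ and every $\gamma_0\le1/(CL)$, some plain network has $m=\Theta(L)$, $\log n=\Theta(L)$, and

$$P^*=O(P^U),\qquad P_c^*=\Theta(mP^U).$$

For fixed $c>1$, the worst-case price of plain networks with at most $n$ bins, $n\ge2$, is $\Theta(\min\{1/\gamma_0,\log n\})$.

**Proof** See Appendix III.

In these networks the spacing of the base stations grows in proportion to the distance from the center. One strong central pilot fills the gaps between the cells at every scale. Under the cap, each of the outer scales has to fill its own gaps.

## V. A Numerical Example

The bounds above are asymptotic, but the price can be large for the parameters of [1]: $P_i^{Tot}=15$ W, $\gamma_0=0.015$ and $\alpha=0.6$.

Take $\beta=4$ and no noise. Place one base station at the origin, and 40 at equal angles on the circle of radius 1.99. The bins to be covered are the 40 points of the unit circle at the same angles.

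Every cell has weight $w\approx0.2230$ W, and every bin has $T_j\approx8.649\,w$. By (3), the nearest outer cell covers a bin with $P^U\approx1.764$ W, and every other cell needs more. The central cell covers all the bins with 1.840 W. As Table I shows, the two pilot limits compared in [1] now give totals that differ by a factor of more than 38.

TABLE I. TOTAL PILOT POWER (W).

| | Case study of [1] | This example |
|---|---|---|
| Uniform power $P^U$ | 65.24 | 72.3 |
| Optimum with limit $P^U$ | 28.08 | 70.5 |
| Optimum with limit 2 W | 27.87 | 1.84 |

## VI. Conclusions and Future Research

We determined the order of the worst-case trade-off between total and maximum pilot power for planar path-loss gains. A cap of $2P^U$ costs only a constant factor when the dynamic range is bounded. A cap of exactly $P^U$ can cost a factor of order $1/\gamma_0$ even then. With unrestricted dynamic range, the same is true of every fixed multiple of $P^U$.

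We have not determined whether the exponent $2/3$ can occur when all bins have the same noise. The growth of the price with $n$ for plain networks at $c=1$ is also open, as is the effect of sector antennas and shadowing.

## Appendix I: Proof of Proposition 1

We need two lemmas. The first is a form of Dudley's argument [6]; see also [7].

**Lemma 1** Let $K\subset\mathbb R^2$ be convex, with diameter $O(1)$. Consider finitely many smooth functions whose gradients and Hessians have norm at most $h$ on $K$. For every $\delta>0$, some $O(1+h/\delta)$ of them have a minimum that is within $\delta/2$ of the minimum of all of them, everywhere on $K$.

*Proof:* Dividing the functions and $\delta$ by $h$, we may assume $h=1$. Let $f_z$ be a function attaining the minimum at $z$, and put $\Phi(z)=2z-\nabla f_z(z)$. Since $f_z(y)\ge f_y(y)$, Taylor's formula gives

$$\begin{aligned}f_y(z)-f_z(z)&\le[f_y(z)-f_y(y)]+[f_z(y)-f_z(z)]\\&\le\langle\nabla f_y(y)-\nabla f_z(z),z-y\rangle+|z-y|^2\\&=\langle\Phi(z)-\Phi(y),z-y\rangle-|z-y|^2\le\tfrac14|\Phi(z)-\Phi(y)|^2.\end{aligned}$$

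The set $\Phi(K)$ meets $O(1+1/\delta)$ squares of a grid with side $\sqrt\delta$. For each such square, keep one function $f_y$ with $\Phi(y)$ in that square. ■

The second lemma interpolates between the unweighted and weighted cases. Its estimate on directions adapts a standard estimate for transport rays [9].

**Lemma 2** Let $0<\delta\le\eta\le1$, and let $B$ be a disc of radius $\ell$. Let $S$ be a finite nonempty collection of sites, each at distance at least $10\ell$ from the center of $B$. Let $f_s(z)=\mu_s|z-s|$, with $1\le\mu_s\le1+\eta$. Then there is $S'\subseteq S$ with $|S'|=O(\sqrt\eta/\delta)$ such that

$$\min_{s\in S'}f_s(z)\le(1+\delta)\min_{s\in S}f_s(z)\qquad\text{for all }z\in B.$$

*Proof:* Put the center at the origin and scale so that the nearest site has norm 1. Enlarge $B$ to radius $0.1$. All $f_s$ are at least $0.9$ on $B$, so an additive error of $\delta/2$ suffices. If $\eta$ exceeds a small absolute constant, Lemma 1 applies directly. We therefore assume that $\eta$ is small.

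Let $\varphi$ be the unweighted distance to $S$, which is 1-Lipschitz. For $z\in B$, choose a site $s=s(z)$ minimizing $f_s(z)$. Since $\varphi(z)\le1.1$,

$$|z-s|\le(1+\eta)\varphi(z)\le\min\{2.2,\ \varphi(z)+2\eta\}.$$

Hence every point $y$ of the segment from $z$ to $s$ satisfies $|y-s|-2\eta\le\varphi(y)\le|y-s|$.

Let $e$ be the unit direction of this segment, and let $p$ be the point where it crosses the circle of radius $1/2$. With $\tau=0.4$, both points $p\pm\tau e$ lie on the segment, so

$$\varphi(p-\tau e)-\varphi(p+\tau e)\ge2\tau-2\eta.$$

Add this to the same inequality for another segment $(p',e')$, and exchange the two subtracted terms. The Lipschitz property gives

$$\begin{aligned}4\tau-4\eta&\le|p-p'-\tau(e+e')|+|p-p'+\tau(e+e')|\\&\le2\sqrt{|p-p'|^2+4\tau^2-\tau^2|e-e'|^2}.\end{aligned}$$

Therefore

$$\tau^2|e-e'|^2\le|p-p'|^2+8\tau\eta. \tag{6}$$

Divide the circle into $O(\eta^{-1/2})$ arcs of length at most $\sqrt\eta$, and group the points $z$ by the arc containing $p$. Fix a group. Use the $p$ and $e$ of one member as origin and first coordinate axis. By (6), every point $z$ in the convex hull of the group and every site $s$ chosen by the group satisfy

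$$|z_2|,|s_2|=O(\sqrt\eta),\qquad 1/2\le s_1-z_1\le3.$$

Substitute $z_2=\sqrt\eta\,\zeta$, so that the convex hull has diameter $O(1)$ in the variables $(z_1,\zeta)$. Write $(a,b)=s-z$ and $r=|s-z|$. In these variables the function $f_s+z_1$ has gradient and Hessian

$$\Big(1-\frac{\mu_sa}r,\ -\frac{\mu_s\sqrt\eta\,b}r\Big),\qquad\frac{\mu_s}{r^3}\begin{pmatrix}b^2&-\sqrt\eta\,ab\\-\sqrt\eta\,ab&\eta a^2\end{pmatrix}.$$

Both are $O(\eta)$. Adding $z_1$ to every function does not change their differences, so by Lemma 1, $O(\eta/\delta)$ sites suffice for the group. Summing over the groups proves the lemma. ■

*Proof of the proposition:* Choose the unit of power so that $P^U=1$. Then $w_a\ge\kappa c$ for every cell $a$. For each bin $j$, fix a cell $a(j)$ minimizing $P_{aj}$, so that $P_{a(j)j}\le1$.

Take a solution of cost $P^*$, and a cell $i$ with $X=x_i>c$. Let $Z$ be the set of bins it covers, and let $A=\{a(j):j\in Z\}$. We show that $O(XF)$ cells of $A$, each with power $1+\varepsilon\le\min\{c,2\}$, cover $Z$. For equal total powers we show that $O(XF_{\rm eq})$ cells suffice.

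This proves the proposition. Indeed, set every pilot that exceeds $c$ to zero, and then raise the pilots of all selected cells to at least $1+\varepsilon$. The result respects the cap, covers all bins, and has the claimed cost.

*1) The interference bound.* For $j\in Z$, (4) and $P_{a(j)j}\le P_{ij}$ give $d_{a(j)j}\le\alpha^{-1/\beta}d_{ij}$. Let $j^*$ be a bin of $Z$ farthest from station $i$, at distance $t$. Every station of $A$ is within distance $(2+\alpha^{-1/\beta})t$ of $j^*$. Thus

$$\sum_{a\in A}w_a\le(2+\alpha^{-1/\beta})^\beta\,T_{j^*}t^\beta=O(X), \tag{7}$$

by (2) and (4). In particular, $|A|=O(X/(c\gamma_0))$. Selecting all of $A$ gives the first term of each minimum in (5). From now on, let $c>1$.

*2) Grouping the bins.* Put $r_j=T_j^{-1/\beta}$. By (4), each $j\in Z$ has $d_{ij}\le(X/\alpha)^{1/\beta}r_j$. So the bins of $Z$ with $r\le r_j<2r$ can be covered by $O(X^{2/\beta})$ discs of radius $r/11$. There are $O(\Lambda)$ such ranges of $r_j$. Since $X>c$, we can partition $Z$ into

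$$O(\Lambda X^{2/\beta})=O(\lambda X) \tag{8}$$

groups, each contained in a disc whose radius $\ell$ satisfies $11\ell\le r_j$ for all bins of the group.

For the version with $D$, scale the smallest distance between bins to 1. There are $O(X^{2/\beta})$ bins of $Z$ with $r_j<1$, and each can form its own group. The bins with $r_j\ge D$ need $O(1)$ discs of radius $D/11$. The others fall into at most $1+\log_2D$ ranges. Hence (8) holds with $1+\log_2D$ in place of $\Lambda$.

*3) Selecting cells.* For $a\in A$, put $R_a=(1+(1-\alpha)w_a)^{1/\beta}$. By (4), $w_a\le1/\alpha$, so $R_a^\beta\le1/\alpha$. By (3), $P_{aj}\le1$ is equivalent to $d_{aj}/R_a\le r_j$.

Define $\delta$ by $(1+\delta)^\beta=1+\alpha\varepsilon$. Then $\delta\le\varepsilon$, $\delta=\Theta(\varepsilon)$, and

$$d_{aj}/R_a\le(1+\delta)r_j\quad\Longrightarrow\quad P_{aj}\le1+\alpha\varepsilon R_a^\beta\le1+\varepsilon. \tag{9}$$

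If a station of $A$ is within $10\ell$ of the center of a group's disc, it covers the whole group with power 1, by (4). For every other group, the distance condition of Lemma 2 holds.

With equal total powers, all $R_a$ are equal. Lemma 2 with $\eta=\delta$, together with (9), gives $O(\varepsilon^{-1/2})$ cells per group. The total is $O(X\lambda/\sqrt\varepsilon)$, as required.

In general, choose $\eta\in[\varepsilon,1]$. Select all cells of $A$ with $w_a>\eta$. By (7), there are $O(X/\eta)$ of them. The remaining cells have $1\le R_a\le1+\eta$. Apply Lemma 2 to them, with $\mu_a=(1+\eta)/R_a$. By (9), $O(\sqrt\eta/\varepsilon)$ cells per group cover all bins with $w_{a(j)}\le\eta$. The total is

$$O\big(X(1/\eta+\lambda\sqrt\eta/\varepsilon)\big).$$

Take $\eta$ to be the point of $[\varepsilon,1]$ nearest to $(\varepsilon/\lambda)^{2/3}$. The total becomes $O\big(X(1+\lambda/\sqrt\varepsilon+(\lambda/\varepsilon)^{2/3})\big)$. ■

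## Appendix II: Proof of Proposition 2

*Proof:* Put

$$\rho=10(c/\alpha)^{1/\beta},\qquad X=2^{\beta+1}(5\rho)^\beta=\Theta(c),\qquad w=\kappa X=\Theta(c\gamma_0).$$

Let $\theta>0$ be a sufficiently small constant. If $w>\theta$, then $F=O(1)$, and a noiseless network with one cell and one bin suffices. We therefore assume $w\le\theta$. We write $[t]=\max\{1,\lfloor t\rfloor\}$, so that $[t]\ge t/2$.

*1) From a pattern to a network.* A *pattern* consists of $k$ cells and $k$ bins in the disc $|z|\le\rho$ of the complex plane. Its cells have weights in an interval $[w,\bar w]$. Its bins have prescribed values $T_j\in[1/2,2^{\beta+1}]$, all within a factor 2 of each other. With $P_{aj}$ defined by (3), we require:

- (a) $\min_aP_{aj}=1$ for every bin $j$.
- (b) Covering the bins with powers at most $c$ costs $\Omega(k)$.

Let $J=\max_j\sum_aw_ad_{aj}^{-\beta}$, computed within the pattern.

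Make $L\le[\theta\Lambda]$ copies of the pattern by the maps $z\mapsto4^l(z+4\rho)$, $0\le l<L$. In copy $l$, keep the weights and multiply each $T_j$ by $4^{-l\beta}$. This preserves $P_{aj}$ within each copy. Add a central cell of weight $w$ at the origin. Every cell has total power at least $w/\kappa=X>c$. The values $T_j$ vary by a factor of at most $2\cdot4^{\beta(L-1)}\le2^\Lambda$.

Copy $l$ lies in the annulus $3\rho4^l\le|z|\le5\rho4^l$. Its bins are therefore at distance at least $\rho4^l$ from all stations outside the copy. Suppose that

$$J+(Lk\bar w+w)\rho^{-\beta}\le1/2. \tag{10}$$

Then the sum in (2) never exceeds the prescribed $T_j$, and we can choose $\nu_j\ge0$ so that (2) holds.

By (4), covering a bin from outside its copy needs power at least $\alpha\rho^\beta/2>c$. So (a) gives $P^U=1$, and (b) gives $P_c^*=\Omega(Lk)$. The central cell covers every bin with power $X$. Hence

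$$P_c^*/P^*=\Omega(Lk/c). \tag{11}$$

*2) A pattern for $c>2$.* Let $H=\lceil c^{1/\beta}\rceil$ and $k=H^2$. For integers $1\le u,v\le H$, place a cell of weight $w$ at $(3u,3v)$ and a bin at $(3u+1,3v)$. Prescribe $T_j=1+(1-\alpha)w$.

All distances between cells and bins are at least 1, so (3) gives $P_{aj}\ge d_{aj}^\beta$, with equality at distance 1. This proves (a). A cell with power $x$ covers no bin if $x<1$, and $O(x^{2/\beta})=O(x)$ bins otherwise. This proves (b).

Since $\beta>2$, we have $J=O(w)$. Thus (10) holds for

$$L=[\theta\min\{\Lambda,c^{1-2/\beta}/w\}].$$

By (11), the price is $\Omega(\min\{\lambda,1/w\})$. The price is also at least 1, and $\varepsilon>1/2$. So this network, which has equal total powers, proves both claims for $c>2$.

*3) A pattern for $c\le2$.* Let $1\le p\le q$ be integers, and put $k=pq$ and $\eta=(p/2q)^2\le1/4$. For each pair

$$u\in\Big\{1+\frac{t}{4\beta p}:t=0,\dots,p-1\Big\},\qquad v\in\Big\{\frac tq:t=0,\dots,q-1\Big\},$$

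place a cell at $(\eta/u,v)$ and a bin at $(u,v)$. Put $\sigma_u=(1-\eta/u^2)^{1/2}$ and $G=(1+(1-\alpha)w)\sigma_1^{-\beta}$. Define the weight of the cell and the value of the bin by

$$1+(1-\alpha)w_u=G\sigma_u^\beta,\qquad T_{(u,v)}=G(u^2-\eta)^{-\beta/2}.$$

The values $T$ lie in $[e^{-1/4},2(4/3)^\beta]$, and their ratios are at most $(1+3/(4\beta))^{\beta/2}<2$. The weights satisfy $w\le w_u\le w+O(\eta)$. They all equal $w$ if $p=1$.

Let $d$ be the distance from the cell indexed by $(u,v)$ to the bin $(u',v')$. The identity

$$(uu'-\eta)^2=(u^2-\eta)(u'^2-\eta)+\eta(u-u')^2$$

gives

$$d^2=\sigma_u^2(u'^2-\eta)(1+E),\qquad E=\frac{\eta(u-u')^2+u^2(v-v')^2}{(u^2-\eta)(u'^2-\eta)}.$$

By (3), the power needed for this cell to cover this bin is

$$1+G\sigma_u^\beta\big((1+E)^{\beta/2}-1\big)\ge1+E.$$

It equals 1 when $(u,v)=(u',v')$, which proves (a).

For distinct pairs, $E\ge1/(128\beta^2q^2)$, since the denominator of $E$ is less than 2. If $1<q\le\theta\varepsilon^{-1/2}$, this exceeds $2\varepsilon\ge c-1$. Each bin can then be covered only by its own cell, which proves (b). If $q=1$, (b) is immediate. Here $\varepsilon^{-1/2}=\infty$ when $c=1$.

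All distances between cells and bins are at least $3/4$, so $J=O(k\bar w)$. Also $k\eta=p^3/(4q)$. Thus (10) holds whenever

$$Lpq\,w\le\theta,\qquad\text{and either }p=1\text{ or }Lp^3\le\theta q. \tag{12}$$

*4) The parameters for $c\le2$.* Here $\lambda=\Theta(\Lambda)$, and (11) gives price $\Omega(Lpq)$. Take

$$q=[\theta\min\{\varepsilon^{-1/2},1/w\}],\qquad L=[\theta\min\{\Lambda,1/(qw)\}].$$

Then $Lqw\le\theta$. Moreover, either $Lq=\Omega(1/w)$, or both $q=\Theta(\varepsilon^{-1/2})$ and $L=\Theta(\Lambda)$. With $p=1$, the total powers are equal, (12) holds, and the price is $\Omega(F_{\rm eq})$.

For unequal total powers, take

$$p=[\min\{(\theta q/L)^{1/3},\ \theta/(Lqw)\}].$$

Then $p\le q$ and (12) holds. We have both $Lpq\ge Lq$ and $Lpq=\Omega(\min\{L^{2/3}q^{4/3},1/w\})$. In either of the two cases above, the price is $\Omega(F)$. ■

## Appendix III: Proof of Proposition 3

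*Proof:* Fix an integer $M$ so large that $\omega=2\pi/M$ satisfies

$$8\omega(4c/\alpha)^{1/\beta}\le1/2. \tag{13}$$

Place base stations at the points with modulus $e^{\omega k}$, $0\le k\le L$, and argument $\omega l$, $0\le l<M$. Thus $m=M(L+1)$. The bins are the points of a unit grid in the disc $|z|\le e^{\omega L}$, with the grid shifted to avoid the stations. Then $\log n=\Theta(L)$.

Choose the unit of power so that all weights are 1. Each total power is then $1/\kappa\ge CL$. For a bin $z$, write $T(z)$ for its value in (2), and $d(z)$ for its distance to the nearest station.

*1) The uniform power.* Let $|z|\ge1$. Rounding the modulus down to a ring and then rounding the argument shows that $d(z)\le2\omega|z|$. The number of stations within distance $|z|/2$ of $z$ is at most a constant $C_0$, independent of $L$. Therefore

$$T(z)\le C_0d(z)^{-\beta}+2^\beta m|z|^{-\beta}. \tag{14}$$

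If $|z|<1$, then $d(z)\le2$. Each station with $|s|\le2$ contributes at most 1 to $T(z)d(z)^\beta$, and every other station contributes at most $(4/|s|)^\beta$. The latter terms form a convergent geometric series over the rings. After enlarging $C_0$, we have $T(z)d(z)^\beta\le C_0$ for these bins.

For large $L$, (4) now gives

$$P^U\le C_0+(4\omega)^\beta m\le2(4\omega)^\beta m. \tag{15}$$

*2) A solution without the cap.* Let $C_1=C_0+2^\beta$. Give pilot power $2^\beta C_1m$ to the station at the point 1, and $C_1$ to every other station. If $C$ is large enough, these powers and $cP^U$ are all within the total power.

A bin with $|z|<1$ is covered by its nearest station. By (14), so is a bin with $|z|\ge1$ and $d(z)^\beta\le|z|^\beta/m$. Every remaining bin has $T(z)\le C_1m|z|^{-\beta}$ and $|z-1|\le2|z|$, so the station at 1 covers it. Hence $P^*=O(m)$.

*3) Solutions with the cap.* For each integer $k$ with $L/2\le k<L$, let $z_k$ be a grid point nearest to $e^{\omega(k+1/2)}$. For large $L$, this bin lies between rings $k$ and $k+1$, and $d(z_k)\ge\omega|z_k|/4$.

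At least $m/2$ stations have modulus at most $|z_k|$, so $T(z_k)\ge(m/2)(2|z_k|)^{-\beta}$. By (4), a station at distance $d$ needs power at least

$$\frac{\alpha m}2\Big(\frac d{2|z_k|}\Big)^\beta \tag{16}$$

to cover $z_k$. This is $\Omega(m)$ for every station. Together with (15), it gives $P^U=\Theta(m)$, and so $P^*=O(P^U)$.

If a station $s$ covers $z_k$ with power at most $cP^U$, then (13), (15) and (16) give $|s-z_k|\le|z_k|/2$. Hence $2|s|/3\le|z_k|\le2|s|$, which holds for only $O(1)$ values of $k$. A capped solution therefore has $\Omega(L)$ stations with power $\Omega(m)$ each. This gives $P_c^*=\Omega(mP^U)$, and the uniform solution gives $P_c^*\le mP^U$.

*4) The worst-case price.* The networks above have price $\Omega(L)$. Choosing $L$ to be a small constant multiple of $\min\{1/\gamma_0,\log n\}$ gives the lower bound. If this choice is below $C$, the bound is trivial, since the price is at least 1.

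For the upper bound, a disc with at most $n$ grid points has a diameter of $O(\sqrt n)$ grid steps. For fixed $c>1$, Proposition 1 with $D=O(\sqrt n)$ completes the proof. ■
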